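# The Optimal Sample Size for Histogram-Based Partitioning in Parallel Sorting, for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting algorithms choose their splitters by repeatedly sampling keys and computing the global ranks of the sample. For $p$ processors and constant load imbalance, Yang, Harsh and Solomonik showed that $\Theta(\log^* p)$ rounds are optimal when $O(p)$ keys are sampled. We determine the whole tradeoff for randomized comparison-based algorithms that take their splitters from the sample. Suppose that $p$ exceeds an absolute constant, $0<\epsilon\le1$, and each processor holds $n\ge\max\{\log p,1/\epsilon\}$ keys. Then the total sample size needed for a $(1+\epsilon)$-balanced partition in $r$ rounds is

$$\Theta\Big(p\log^{(r)}p+p\,r\,(\epsilon^{-1/r}-1)\Big).$$

Here $\log^{(r)}$ is the $r$-fold logarithm, truncated below at 1, and the constants do not depend on any parameter. We also give tight bounds for smaller $n$, for exact splitting, and for globally balanced partitions. The algorithm extends the scanning method of AMS-sort to multiple rounds. The lower bound on the dependence on $\epsilon$ uses a direct product argument, which applies even when the algorithm chooses adaptively where to place its splitters.

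## 1 Introduction

### 1.1 Background

A distributed array can be sorted with a single data exchange once we know $p-1$ keys that cut its sorted order into nearly equal buckets. Sample sort [3] picks these *splitters* from one random sample. Later algorithms also compute a *histogram*, the global ranks of the sampled keys, and use it to direct further sampling [1, 5, 9]. Every sampled key is sent to all processors and every round requires synchronization, so both quantities should be small.

Yang, Harsh and Solomonik [9] settled the two ends of this tradeoff for constant imbalance. One round needs $\Theta(p\log p)$ samples, and $O(p)$ samples need $\Theta(\log^*p)$ rounds. For imbalance $1+\epsilon$, their algorithm uses $O(\log(1/\epsilon))$ further rounds of $O(p)$ samples each. These results do not determine the sample size for a prescribed number of rounds, even two, and their lower bounds do not grow as $\epsilon$ decreases.

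### 1.2 Our contribution

We find the optimal total sample size up to absolute constant factors, in the model of Section 1.5. Let each processor hold $n$ keys. For all sufficiently large $p$, all $n,r\ge1$ and all $\epsilon\in[0,1]$, the optimum for a $(1+\epsilon)$-balanced partition in $r$ rounds is

$$\Theta\Big(p\log^{(r)}\min\{p,2^n\}+p\,r\big(\min\{n,1/\epsilon\}^{1/r}-1\big)\Big),$$

where $1/0=\infty$. Theorem 7 is the upper bound and Theorem 15 is the lower bound. Table 1 compares them with earlier algorithms.

| Algorithm | Rounds | Total sample size |
|---|---|---|
| AMS-sort [1] | $1$ | $O(p\log p+p/\epsilon)$ |
| Histogram sort with sampling (HSS) [5] | $r$ | $O(pr((\log p)/\epsilon)^{1/r})$ |
| Histogram Partitioning [9], constant $\epsilon$ | $O(\log^*p)$ | $O(p)$ |
| This paper | every $r$ | $\Theta(p\log^{(r)}p+pr(\epsilon^{-1/r}-1))$ |

*Table 1: Cost of a $(1+\epsilon)$-balanced partition when $n\ge\max\{\log p,1/\epsilon\}$.*

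The result has the following consequences when $n$ is large enough (Corollary 16 gives the conditions).

- For constant $\epsilon$, two rounds need $\Theta(p\log\log p)$ samples, where HSS uses $O(p\sqrt{\log p})$.
- For constant $\epsilon$, $\log^*p$ rounds suffice with $O(p)$ samples in total. Even with $O(p)$ samples per round, $\log^*p-O(1)$ rounds are necessary. The bounds in [9] agree only up to a constant factor.
- With $O(p)$ samples per round, the $\log(1/\epsilon)$ term in the round bound of [9] is necessary.

The algorithms of [5, 9] have a stronger guarantee, *global balance*, which places each splitter near its ideal rank. Theorems 7 and 15 determine the cost of this problem too, over the same range of parameters. For fixed $r$, $\epsilon\le(\log p)^{-r}$ and $n\ge(\log p)/\epsilon$, HSS is optimal for global balance, while ordinary balance is cheaper by a factor $\Theta((\log p)^{1/r})$.

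### 1.3 Related work

Axtmann, Bingmann, Sanders and Schulz [1] obtain their one-round bound by scanning a histogram greedily. The scan succeeds because no gap between candidate splitters is very long and typical gaps are short. Harsh, Kale and Solomonik [5] observe that this method does not readily extend to several rounds. Their HSS algorithm instead samples at geometrically increasing rates around fixed target ranks. Yang et al. [9] show that the number of unresolved targets can be made to fall at a tower rate. Our algorithm uses all three ideas. Its new ingredient is a set of short rank intervals, fixed in advance, inside which almost all steps of a scan can be carried out.

Our lower bound for the term $p\log^{(r)}p$ follows the plan of [9]: assign blocks of consecutive keys randomly to distinct processors, then track the regions that stay unsampled. That paper remarks that its argument should also give bounds for a constant number of rounds. We replace its use of the theory of runs with an argument that loses one constant factor overall, uniformly in $r$.

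For the dependence on $\epsilon$, we adapt the recursive coin-flipping distribution that Kuhn, Locher and Wattenhofer [6] use for the median of two lists. Two further steps are needed here. The costs of $\Theta(p)$ instances must be shown to add, and the algorithm must be allowed to choose which ranks it looks for. Tradeoffs involving $\log^{(r)}$ are also known in communication complexity [7].

### 1.4 Problem Statement

There are $N=pn$ distinct keys, $n$ on each processor. In the analysis we identify a key with its rank in $\{1,\dots,N\}$. Intervals of ranks are intervals of integers.

**Definition 1.** Let $\epsilon\in[0,1]$. Consider splitters of ranks $x_1\le\dots\le x_{p-1}$, and put $x_0=0$ and $x_p=N$. The partition is *$(1+\epsilon)$-balanced* if $x_{i+1}-x_i\le(1+\epsilon)n$ for all $0\le i<p$. It is *$(1+\epsilon)$-globally balanced* if $in\le x_i\le(i+\epsilon)n$ for all $1\le i<p$.

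Both definitions are those of [9], and the second property implies the first. Logarithms are binary. Table 2 lists our notation.

| Symbol | Meaning |
|---|---|
| $B$ | the bucket capacity $\lfloor(1+\epsilon)n\rfloor$ |
| $d$ | $\max\{1,\lceil\epsilon n\rceil\}$, so that $n+d-1\le B\le n+d$ |
| $M$ | $n/d$, which is within a factor 2 of $\min\{n,1/\epsilon\}$ |
| $q_x$ | $\min\{p,2^x\}$ |
| $\log^{(k)}x$ | $x$ if $k=0$, and $\max\{1,\log(\log^{(k-1)}x)\}$ otherwise |
| $\log^*x$ | the least $k$ with $\log^{(k)}x=1$ |
| $\phi_r(x)$ | $r(x^{1/r}-1)$ |

*Table 2: Notation.*

For $x,y\ge1$ we have $\ln x\le\phi_r(x)\le x-1$ and $\phi_r(xy)=y^{1/r}\phi_r(x)+\phi_r(y)$. Hence

$$1+\phi_r(xy)\le y\,(1+\phi_r(x)).\tag{1}$$

The cost of global balance is described by the following function of an integer $1\le x\le n$:

$$V_r(x)=\min_{j,\lambda}\Big\{\lambda+\phi_j(\lambda n/x)+2^{-\lambda}\log^{(r-j)}q_x\Big\}.\tag{2}$$

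The minimum is over integers $1\le j\le r$ and reals $1\le\lambda\le\log q_x$, with $\lambda=\log q_x$ required when $j=r$. The choices $(1,\log^{(r)}q_x)$ and $(r,\log q_x)$ for $(j,\lambda)$ give, respectively,

$$V_r(x)\le(1+n/x)\log^{(r)}q_x,\qquad V_r(x)\le x\,(2+\phi_r(n/x)).\tag{3}$$

### 1.5 Cost and Execution Model

We use the sample-histogram model of [9]. A key is named by its processor and its position in that processor's sorted list. In each *round* the algorithm samples a set of keys, and then learns how each of them compares with each of the $N$ keys. The choice of sample may depend on random bits and on everything learned in earlier rounds. The splitters must be sampled keys, since every processor has to receive them. The cost is the total number of samples.

The lower bounds therefore cover comparison-based protocols in which keys leave their processors in $r$ batches, even if all other communication is free. Our algorithms need only a gather, a broadcast and a summation of local ranks per round. This takes a constant number of supersteps in the BSP model [8].

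Throughout, $p\ge p_0$ for an absolute constant $p_0$. Hidden constants are absolute unless a parameter is said to be fixed. The abbreviation *w.h.p.* means with probability $1-O(p^{-2})$.

## 2 Sample-Size Upper Bound and Algorithm

We first give two sampling procedures. We then combine them into an algorithm for balanced partitioning.

### 2.1 Sampling from Gaps

The following standard estimates are used throughout the paper.

**Lemma 2.**

(a) If $X$ is a sum of independent indicators and $\mathbb EX=\mu$, then $\Pr[X\ge2\mu+t]\le e^{-t}$ and $\Pr[X<\mu/2]\le4/\mu$.

(b) Let $Z$ be a sum of at most $U$ independent variables, each stochastically dominated by a geometric variable on $\{0,1,\dots\}$ of mean $\kappa\ge1$. Then $\mathbb Ee^{Z/(4\kappa)}\le2^U$, and so $\Pr[Z\ge8\kappa U]\le e^{-U}$.

(c) In a uniformly random order of $m$ items, $s$ given items all fall among $z\ge s$ given positions with probability at least $(z/(em))^s$.

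*Proof.* Part (a) follows from $\mathbb Ee^X\le e^{(e-1)\mu}$ and from Chebyshev's inequality. In (b), the moment generating function of the geometric variable at $\eta=1/(4\kappa)$ is $1/(1-\kappa(e^\eta-1))\le2$. The probability in (c) is $\binom zs/\binom ms\ge(z/s)^s/(em/s)^s$. ∎

A *gap* is a maximal interval of unsampled ranks. After a histogram, the rank range of every gap is known, and each processor knows which of its keys lie in it. A round can therefore select some gaps and sample each of their keys independently at a rate $\psi$. We model this by a fresh random set $Y$ that contains each positive integer independently with probability $\psi$. The round samples the points of $Y$ in the selected gaps.

Both procedures are given at most $2p$ disjoint intervals of ranks, called *windows*. Their union is denoted by $T$. The first procedure uses geometrically increasing rates, as in [5].

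**Lemma 3 (narrowing).** Let $j\ge1$ and $1/n\le\psi\le1$. In at most $j$ rounds we can ensure that no gap meeting $T$ contains a point of a random set $Y$ of rate $\psi$. In particular, all of $Y\cap T$ is sampled. W.h.p. the number of samples is $O(\psi|T|+p+p\,\phi_j(\psi n))$.

*Proof.* Put

$$\beta=\psi n,\qquad k=\max\{1,\min\{j,\lfloor\log\beta\rfloor\}\},\qquad\kappa=\max\{2,\beta^{1/k}\}.$$

If $\beta<2$, then $k\kappa=2$. If $j\le\log\beta$, then $k\kappa=j\beta^{1/j}\le2\phi_j(\beta)$. In the remaining case $k\kappa\le4\log\beta$. So always $k\kappa=O(1+\phi_j(\beta))$.

In round $i=1,\dots,k$, sample the gaps that meet $T$, using a set $Y_i$ of rate $\psi\kappa^{i-k}$. A gap that meets $T$ after this round lies inside a selected gap, so it avoids $Y_i$. Thus $Y=Y_k$ has the required property.

The first sample has expected size at most $p\beta\kappa^{1-k}\le p\kappa$. The sum $\sum_i|Y_i\cap T|$ has expectation at most $2\psi|T|$. Lemma 2(a) with $t=p$ bounds both quantities.

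It remains to count samples outside $T$ in each round $i\ge2$. Walk right from each window until reaching a point of $Y_{i-1}$, another window, or the end of the input. Do the same to the left. Every sample in question is a point of $Y_i$ passed by one of these walks.

At each rank, a walk is at most $\kappa$ times as likely to pass a point of $Y_i$ as to stop. Its count is therefore dominated by a geometric variable of mean $\kappa$. Walks in the same direction inspect disjoint ranges, so Lemma 2(b) applies to their sum with $U=2p$.

There are $2(k-1)$ such sums. If $k\ge2$, their average $\bar Z$ satisfies $\mathbb Ee^{\bar Z/(4\kappa)}\le2^{2p}$ by convexity. Their total is thus at most $32k\kappa p$, except with probability $e^{-2p}$. ∎

The second procedure follows narrowing with rates that grow as a tower, as in [9].

**Lemma 4 (hitting).** Suppose every window has $x\le n$ ranks. Then $r$ rounds and $O(pV_r(x))$ samples suffice w.h.p. to sample a key in every window.

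*Proof.* Let $(j,\lambda)$ attain the minimum in (2). Put

$$k=\min\{r-j,\log^*q_x\},\qquad a_0=\lambda,\qquad a_i=\log^{(k+1-i)}q_x\quad(1\le i\le k),$$

and $\psi_i=\min\{1,4a_i/x\}$. Apply Lemma 3 with $j$ rounds and rate $\psi_0$, and call its random set $Y_0$. By (1), this costs $O(p\lambda+p\,\phi_j(\lambda n/x))$ samples. Then perform $k$ extra rounds. Extra round $i$ samples the gaps that contain an entire window, using a set $Y_i$ of rate $\psi_i$.

We have $a_k=\log q_x=\min\{x,\log p\}$. This holds also when $k=0$, since then $j=r$. So either $\psi_k=1$, or $Y_k$ misses a given window with probability at most $p^{-4}$. W.h.p. every window therefore receives a sample.

To bound the cost, consider extra round $i+1$. Its selected gaps avoid $Y_i$. By Lemma 2(a), $Y_i$ misses at most

$$U_i=4pe^{-4a_i}+\sqrt p$$

windows, except with probability $e^{-\sqrt p}$. A selected gap contains at least one missed window, and it partly contains at most two windows. So the selected gaps have at most $3xU_i$ ranks in $T$.

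Their other ranks are covered by walks from the missed windows, each stopped at the next window or point of $Y_i$. Condition on $Y_i\cap T$. Since $1/\psi_i\le x$, Lemma 2(b) bounds the total length of the walks by $16xU_i$, except with probability $2e^{-\sqrt p}$. The round thus samples from at most $19xU_i$ keys. By Lemma 2(a), it takes $O(a_{i+1}U_i)$ samples, except with probability $e^{-\sqrt p}$.

As $k\le\log^*p$, the extra rounds together cost, w.h.p.,

$$O\Big(p\sum_{i=0}^{k-1}a_{i+1}e^{-4a_i}+k\sqrt p\log p\Big).$$

When $k\ge1$ we have $a_1=\log^{(r-j)}q_x$, so the term $i=0$ is at most $2^{-\lambda}\log^{(r-j)}q_x$. For $i\ge1$ we have $a_{i+1}\le2^{a_i}$. Also $a_i\ge i-1$, because $k\le\log^*q_x$ means that only $a_1$ can be truncated. The other terms therefore sum to at most $\sum_{i\ge1}2^{-a_i}\le2$. ∎

### 2.2 Multi-Round Scanning

Lemma 4 already gives global balance. For ordinary balance we can aim at buckets slightly larger than $n$, which leaves some splitters unused. We spend these splitters on the few regions where sampling goes badly.

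Assume for now that $d\ge3$, and define

$$w=\lfloor d/3\rfloor,\qquad h=\lfloor\log\min\{p,2M\}\rfloor,\qquad G=\lceil p/h\rceil,\qquad z_g=gh(n+w).$$

Then $d/5\le w\le d/3$ and $1\le h\le\min\{M,p/2\}$. In particular $2hw\le n$.

For $0\le g<G$, $1\le a\le h$ and $0\le b<h$, the *slot* $J_g(a,b)$ consists of the $w$ consecutive integers ending at

$$z_g+a(n+2w)-bw.$$

The slots with the same $g$ form *group* $g$. The slots with the same $(g,a)$ form a window of length $hw$. There are $Gh\le2p$ windows, and they are disjoint because $2hw\le n$. Some slots extend past $N$, and those parts are used only in the analysis.

The algorithm has three steps. Steps 1 and 2 run independently during the same $r$ rounds, each with its own gaps.

1. **Reserve keys.** Apply Lemma 4 to the consecutive intervals of $\lceil n/2\rceil$ ranks, starting at rank 1 and omitting an incomplete last interval. Keep one sample from each interval as a *reserve key*.
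2. **Slots.** Apply Lemma 3 with $j=r$ and $\psi=\min\{1,12/w\}$ to the windows defined above, restricted to $[1,N]$. Let $Y$ be its random set.
3. **Scan** [1]. Start at $x_0=0$. While $N-x_i>B$, let $x_{i+1}$ be the largest sampled rank in $(x_i,x_i+B]$, and fail if there is none. Fail also if more than $p-1$ splitters result. If fewer result, repeat the last one.

### 2.3 New Sample-Size Upper Bound

We analyze each group by a walk through its slots, starting at $(a,b)=(1,0)$. If $J_g(a,b)$ meets $Y$, choose a point $y_{g,a}$ of the intersection and increase $a$. Otherwise increase $b$. The group is *good* if $a$ reaches $h+1$ before $b$ reaches $h$, and *bad* otherwise.

**Lemma 5.** If Step 1 finds all reserve keys and at most $p/(98hM)$ groups are bad, then the scan returns a $(1+\epsilon)$-balanced partition.

*Proof.* It suffices to find a set $X$ of at most $p-1$ sampled ranks that meets every interval $(x,x+B]\subseteq[1,N-1]$. By induction, the $i$th splitter of the scan is then at least the $i$th smallest element of $X$, for as long as the scan continues. So the scan ends within $p-1$ steps.

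From each good group $g$, put into $X$ those points $y_{g,a}$ that are below $N$. They are sampled, by Lemma 3. Since $b$ never decreases and stays below $h$,

$$y_{g,1}\le z_g+B,\qquad y_{g,a+1}-y_{g,a}\le n+3w-1\le B,\qquad y_{g,h}>z_{g+1}.$$

So for $z_g\le x<z_{g+1}$, the first of these points above $x$ lies in $(x,x+B]$.

For each bad group $g$, put into $X$ all reserve keys in $(z_g,z_{g+1}+n]$. There are at most $2h(n+w)/n+4\le7h$ of them. Any $n$ consecutive ranks contain a reserve key, so these keys meet the required intervals with $z_g\le x<z_{g+1}$. Since $z_G\ge N$, all values of $x$ are covered.

We now count the points from good groups. With $i=gh+a$, we have $y_{g,a}>i(n+w)-hw$. Hence $y_{g,a}<N$ implies

$$i<\frac{N+hw}{n+w}=p-\frac{(p-h)w}{n+w}\le p-\frac p{14M}.$$

The last step uses $h\le p/2$, $w\ge d/5$ and $n+w\le4n/3$. The bad groups contribute at most $7h\cdot p/(98hM)=p/(14M)$ points. Therefore $|X|<p$. ∎

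**Lemma 6.** W.h.p. at most $p/(98hM)$ groups are bad.

*Proof.* Slots miss $Y$ independently, each with probability at most $e^{-12}$. The walk of a bad group finds $h$ empty slots within its first $2h-1$ steps, and each step inspects a new slot. So groups are bad independently, each with probability at most $(4e^{-12})^h$.

Let $f=\lfloor p/(98hM)\rfloor+1$. Then $G/f\le\min\{p,196M\}\le196\cdot2^h$. The probability that at least $f$ groups are bad is at most

$$\Big(\frac{eG}f\,(4e^{-12})^h\Big)^f\le\big(533\,(8e^{-12})^h\big)^f\le2^{-5hf}.$$

If $2M\ge\sqrt p$, then $2^h>\sqrt p/2$. Otherwise $hf>\sqrt p/49$. In both cases the bound is $O(p^{-2})$. ∎

**Theorem 7.** Let $p\ge p_0$, $n,r\ge1$ and $\epsilon\in[0,1]$. With probability at least $1-1/p$, at most $r$ rounds suffice to find

(a) a $(1+\epsilon)$-balanced partition, using $O(p\log^{(r)}q_n+p\,\phi_r(M))$ samples in total;

(b) a $(1+\epsilon)$-globally balanced partition, using $O(pV_r(d))$ samples in total.

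*Proof.* For (b), apply Lemma 4 to the windows $[in,in+d-1]$, $1\le i<p$. By the second bound in (3), this also proves (a) when $d\le2$.

For $d\ge3$, use the algorithm of Section 2.2. It succeeds w.h.p. by Lemmas 4, 5 and 6. Step 1 costs $O(p\log^{(r)}q_n)$ by the first bound in (3). In Step 2 we have $\psi|T|\le24ph$ and $\psi n\le60M$. Moreover $h\le1+\log M=O(1+\phi_r(M))$. By Lemma 3 and (1), Step 2 costs $O(p+p\,\phi_r(M))$.

To make the sample bounds hold in every execution, the algorithm stops and fails if it is about to exceed them. The total failure probability is $O(p^{-2})\le1/p$. ∎

## 3 Partitioning Sample-Size Lower Bound

We show that both parts of Theorem 7 are optimal. The argument has four steps.

- We define an input distribution made of independent *cells*, each with a hidden, randomly ordered *core*.
- We show that if the budget is small, a long interval of some core is never sampled. This gives the term $p\log^{(r)}q_n$.
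- We bound the probability of sampling a prescribed position in every core, and sum this bound over the possible shapes of a balanced partition. This gives the term $p\,\phi_r(M)$.
- For global balance, we apply the third argument to the early rounds and the second to the late rounds.

### 3.1 The Input Distribution

Fix an $r$-round algorithm that takes at most $S$ samples and succeeds with probability at least $1/4$ on every input. A balanced partition has at least $p/2-1\ge p/4$ distinct splitters. After increasing $S$ by a factor of at most 4, we may therefore assume

$$K:=S/p\ge1.$$

For any input distribution, we can fix the random bits so that the success probability remains at least $1/4$. This is Yao's principle [10]. We thus consider deterministic algorithms.

**Construction 8.** The parameters are a power of two $2\le m\le p$, integers $L\ge0$ and $b\ge1$, and $P$ disjoint intervals of $\ell=m2^Lb$ ranks each, called *cells*.

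Assign $m$ distinct processors to each cell, taking processors in cyclic order. Each assigned processor holds $2^L$ *blocks* of the cell. A block is a set of $b$ keys with consecutive ranks. The blocks are ordered independently in each cell as follows.

1. Let $C_0$ be the set of all blocks of the cell.
2. For $k=1,\dots,L$, flip a fair coin. On heads, each of the first $m/2$ processors discards the lower half of its blocks in $C_{k-1}$, and each of the others discards the upper half. On tails, the roles are exchanged. Discarded lower halves take the lowest free ranks of the cell, and discarded upper halves take the highest. Each of these two sets is arranged by processor and then by local order. The remaining blocks form $C_k$.
3. The *core* $C_L$ has one block from each of the $m$ processors. Place these blocks in uniformly random order in the remaining $m$ *positions* of $b$ ranks each.

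Ranks outside the cells are assigned in a fixed way that brings each processor to $n$ keys.

The resulting order agrees with all local orders, and each $C_k$ fills a fixed interval in the middle of its cell. The name of a key determines its cell and block, or its rank if it lies outside the cells. Step 2 is adapted from [6] and Step 3 from [9].

The construction is possible whenever $\lceil Pm/p\rceil\,\ell/m\le n$. We use two layouts, and both satisfy this condition.

- **Packed layout.** Here $16\le m\le\min\{n,p\}$, $L=0$, $b=\lceil4n/m\rceil$ and $P=\lfloor p/10\rfloor\ge p/20$. Thus $4n\le\ell\le5n$. The cells are placed consecutively from rank 1.
- **Spaced layout.** Here $mb\le n$, $P=p-1$, and $L$ is the largest integer with $\ell\le n$. Thus $\ell>n/2$. Successive cells are shifted by $n$, and the core of cell $i$ either is centered at rank $in$ or begins at rank $in$.

We follow an execution by gradually *exposing* which keys occupy which ranks. Ranks outside the cells are exposed from the start. Each exposure scheme below has two properties: the unexposed keys of a cell fill one interval, and every sampled key is exposed by the end of its round. The exposed information, which we call the *history*, then determines all comparisons seen by the algorithm. Hence it determines the next sample.

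The history also determines which ranks we expose next. So, conditioned on the history, the cells remain independent, the unexposed coins remain fair, and the unexposed blocks of a core remain in uniformly random order.

### 3.2 Bound in Terms of the Number of Processors

**Definition 9.** A *pile* is the unexposed part of a cell, when this part is a known set of core blocks and none of its keys has been sampled.

In the next lemma, a pile gives up a smaller part of its upper half in each round, and keeps its lower half.

**Lemma 10.** Suppose that $\rho\ge1$ rounds remain, each with at most $S\ge p$ samples. Suppose that everything is exposed except at least $Q$ piles, where $0<Q\le S$. Let each pile have $m'$ blocks, where $m'$ is a power of two. If

$$2\le q\le\min\{p,2^{8m'}\}\qquad\text{and}\qquad\log^{(\rho)}q\ge64S/Q,$$

then with probability at least $31/32$ the lower half of some pile is never sampled.

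*Proof.* Define

$$\sigma_1=2S/Q,\qquad\sigma_{j+1}=2^{(j+6)\sigma_j},\qquad\tau_j=2^{j+4}\sigma_j.$$

Then $\tau_{j+1}\le2^{(2j+11)\sigma_j}\le2^{\tau_j}$ and $1<\tau_1\le\log^{(\rho)}q$. It follows that $\tau_j\le\log^{(\rho+1-j)}q$ for $j\le\rho+1$. In particular,

$$\sigma_j\le m'2^{-j-1}\quad(j\le\rho),\qquad\sigma_{\rho+1}\le S/64.\tag{4}$$

Starting from the top of each pile, mark consecutive zones $Z_1,\dots,Z_\rho$, where $Z_j$ has $m'2^{-j-1}$ positions. These sizes are integers by (4), and all zones lie in the upper half.

Initially all piles are *live*. In round $j$, expose $Z_j$ in each live pile. The pile stays live if all its sampled keys are now exposed. Otherwise we expose the whole pile.

Suppose that at least $2S/\sigma_j$ piles are live before round $j$, as is true for $j=1$. At least $S/\sigma_j$ of them receive at most $\sigma_j$ samples in this round. By (4) and Lemma 2(c), each of those stays live independently with probability at least

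$$(2^{-j-1}/e)^{\sigma_j}\ge2^{-(j+3)\sigma_j}.$$

The expected number that stay live is at least $(S/\sigma_j)2^{-(j+3)\sigma_j}\ge4S/\sigma_{j+1}$. By Lemma 2(a), at least $2S/\sigma_{j+1}$ stay live, except with probability $\sigma_{j+1}/S$.

The numbers $\sigma_j$ at least double at each step. The failure probabilities therefore sum to at most $2\sigma_{\rho+1}/S\le1/32$. ∎

**Lemma 11.** An algorithm for $(1+\epsilon)$-balanced partitioning must have $\log^{(r)}q_n\le1280K$. This holds even if it may take $S$ samples in each round.

*Proof.* If $n<16$, the claim is immediate. Otherwise use the packed layout, with $m$ the largest power of two at most $\min\{n,p\}$. Every cell is a pile, and $\log q_n\le2m$. The lower half of a cell has at least $2n\ge B$ ranks, so it must contain a splitter. By Lemma 10, success with probability $1/4$ requires $\log^{(r)}q_n<64S/P\le1280K$. ∎

### 3.3 Bound in Terms of the Imbalance

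Fix one *target* position in each core, and put $H=L+\log m$. For $1\le s\le\log m$, let $C_{L+s}$ be the set of blocks in the dyadic interval of $m2^{-s}$ core positions that contains the target. This extends the chain to $C_0\supset\dots\supset C_H$, where $C_H$ is the block at the target.

A cell has *depth* $D$ when the ranks outside $C_D$ are exposed. At depth $H$ we regard the whole cell as exposed. At depth $D$, each block of $C_D$ belongs to $C_{D+s}$ with conditional probability $2^{-s}$, for $D+s\le H$.

In each round, we increase the depth $D$ of each cell until $C_D$ contains no sampled key or $D=H$. Let $D_{ij}$ be the depth of cell $i$ after $j$ rounds. Let $k_{ij}$ be the number of samples taken from cell $i$ in round $j$.

**Lemma 12.** For every fixed set $I$ of cells and every $0\le j\le r$,

$$\mathbb E\prod_{i\in I}\left(\frac{2^{D_{ij}}}{\prod_{s\le j}(1+8k_{is})}\right)^{1/2}\le1.$$

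*Proof.* Condition on the history before a round. Consider a cell of depth $D$ that receives $k$ samples, and let $\Delta$ be the increase in its depth. If $k=0$ or $D=H$, then $\Delta=0$.

Otherwise, $\Delta>s$ requires one of the new samples to lie in $C_{D+s}$. Thus $\Pr[\Delta>s]\le k2^{-s}$. With $s_0=\lceil\log k\rceil$, we obtain

$$\mathbb E2^{\Delta/2}\le2^{s_0/2}+\sum_{s\ge s_0}(\sqrt2-1)2^{s/2}\,k2^{-s}=2^{s_0/2}+\sqrt2\,k2^{-s_0/2}\le\sqrt{8k}.$$

So $\mathbb E2^{\Delta/2}\le\sqrt{1+8k}$ in every case. The cells are conditionally independent. The product in the statement is therefore a supermartingale in $j$, with initial value 1. ∎

The algorithm need not aim at any fixed targets. However, a balanced partition has so little slack that only $2^{O(p)}$ choices of targets matter, however small $\epsilon$ is.

**Lemma 13.** An algorithm for $(1+\epsilon)$-balanced partitioning must have $\phi_r(M)=O(K)$.

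*Proof.* We may assume $M\ge16$. For a balanced partition, let $e_i=i(n+d)-x_i$. Since $B\le n+d$,

$$0=e_0\le e_1\le\dots\le e_p=pd,\qquad\text{and hence}\qquad|x_i-in|\le pd.\tag{5}$$

Let $m$ be the largest power of two at most $\min\{M,p\}$. The layout depends on $M$.

- If $M<4p$, use the packed layout. Every core has at least $4n$ ranks, so it contains a splitter.
- If $M\ge4p$, use the spaced layout with $b=4d$, where core $i$ is $(in-2md,\,in+2md]$. Since $2m>p$, this core contains $x_i$ by (5).

In both cases $b\ge d$, $P\ge p/20$ and $2^H\ge M/8$.

The *record* of a balanced partition lists, for each $i$, the core position containing $x_i$, or states that there is none. By (5), the sequence $(\lfloor e_i/d\rfloor)_{1\le i<p}$ is nondecreasing with values in $\{0,\dots,p\}$. There are at most $4^p$ such sequences. Each of them confines every $x_i$ to an interval of $d$ ranks, and such an interval meets at most two core positions. So there are at most $4^p3^p=12^p$ records.

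Each record names a position in every core. Choosing one position per core from each record gives a fixed family of at most $12^p$ target vectors. A successful execution samples a key at every target of some vector in this family.

Fix one vector. If all its targets are sampled, then $D_{ir}=H$ for all $i$. By the inequality of arithmetic and geometric means,

$$\prod_{i,s}(1+8k_{is})\le\Big(1+\frac{8S}{rP}\Big)^{rP}\le\Big(1+\frac{160K}r\Big)^{rP}.$$

Apply Lemma 12 and Markov's inequality to each vector, and take a union bound. This gives

$$\frac14\le12^p\Big(2^{-H}\big(1+160K/r\big)^r\Big)^{P/2}.$$

Since $4\cdot12^p\le16^p$ and $2p/P\le40$, we conclude that

$$M\le8\cdot16^{40}\,(1+160K/r)^r.$$

Finally $\phi_r((1+160K/r)^r)=160K$, so (1) gives $\phi_r(M)=O(K)$. ∎

### 3.4 Bound for Global Balance

**Lemma 14.** An algorithm for $(1+\epsilon)$-globally balanced partitioning must have $V_r(d)=O(K)$.

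*Proof.* Lemmas 11 and 13 apply to this algorithm as well. Together with (3), they settle the cases $M<9$ and $d<4$.

Otherwise, let $m\ge4$ be the largest power of two at most $\min\{d,p\}$, and let $b=\lceil8d/m\rceil$. Then $8d\le mb\le9d\le n$ and $\log q_d\le2m$. Use the spaced layout with core $i$ beginning at rank $in$. We have $2^L\ge M/18$, and the algorithm must sample a key in the lowest quarter of every core.

*Choice of a round.* Define

$$g(s)=2^{12-L}(1+64K/s)^s.$$

Let $j$ be the least $s\in\{1,\dots,r\}$ with $g(s)\ge1$, or let $j=r$ if there is none. Put $\mu=\max\{1,g(j)\}$. We claim that

$$\mu=O(K)\qquad\text{and}\qquad\phi_j(\mu M)=O(K).\tag{6}$$

The first bound is clear for $j=1$. For $j\ge2$, it follows from $g(j)\le(1+64K)g(j-1)$ and $g(j-1)<1$. For the second bound, if $g(j)\ge1$ then $\mu M\le18\cdot2^{12}(1+64K/j)^j$, and (1) applies. If $g(j)<1$, then $j=r$ and $\mu=1$, and Lemma 13 applies.

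If $12\mu\ge\log q_d$, substitute $j$ and $\lambda=\log q_d$ in (2). The last term is then at most 1, so (1) and (6) prove the lemma. From now on assume $12\mu<\log q_d$. This gives $2\mu\le m/2$ and $2^{-6\mu}\ge p^{-1/2}$.

*Rounds before $j$.* Use the exposure scheme of Section 3.3 with arbitrary targets. Call cell $i$ *ordinary* if

$$2^{D_{i,j-1}}\le2^{12}\prod_{s<j}(1+8k_{is})\qquad\text{and}\qquad\sum_{s\le j}k_{is}\le8K.$$

The history before round $j$ determines which cells are ordinary. By Lemma 12, a given cell violates the first condition with probability at most $1/64$. So at most $P/4$ cells violate it, except with probability $1/16$. At most $p/8\le P/4$ cells violate the second condition. Hence at least $P/2\ge p/4$ cells are ordinary with probability at least $15/16$.

An ordinary cell has $D_{i,j-1}\le L$. This is trivial for $j=1$, and for $j\ge2$ it follows from $2^{D_{i,j-1}-L}\le g(j-1)<1$. Its core is therefore still unsampled. The expected number of samples falling in this core in round $j$ is at most

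$$k_{ij}\,2^{D_{i,j-1}-L}\le g(j)\le\mu.$$

*Round $j$.* In each ordinary cell, expose everything except the lower half of the core. The cell *survives* if this half is unsampled. Expose all cells other than the survivors completely.

With probability at least $1/2$ over the remaining coins, the core of an ordinary cell receives at most $2\mu$ samples. The order of the core is independent of these coins. By Lemma 2(c), the cell survives with probability at least $\frac12(2e)^{-2\mu}\ge2^{-6\mu}$.

Put $Q=(p/8)2^{-6\mu}\ge\sqrt p/8$. Given at least $p/4$ ordinary cells, Lemma 2(a) shows that at least $Q$ survive, except with probability $16/\sqrt p\le1/16$.

*Rounds after $j$.* With probability at least $7/8$, we now have at least $Q$ piles of $m/2$ blocks. The algorithm must sample the lower half of each. It succeeds with probability at least $1/4$, so $j<r$. Moreover, since $1/8+1/32<1/4$, Lemma 10 forces

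$$\log^{(r-j)}q_d<64S/Q=512K\,2^{6\mu}.$$

Substitute $j$ and $\lambda=6\mu$ in (2). The last term is at most $512K$, and the other two are $O(K)$ by (1) and (6). ∎

Lemmas 11, 13 and 14 together give the lower bound.

**Theorem 15.** Let $p\ge p_0$, $n,r\ge1$ and $\epsilon\in[0,1]$. Consider a randomized $r$-round algorithm in the model of Section 1.5 that takes at most $S$ samples and succeeds with probability at least $1/4$ on every input.

(a) If it computes a $(1+\epsilon)$-balanced partition, then $S=\Omega(p\log^{(r)}q_n+p\,\phi_r(M))$.

(b) If it computes a $(1+\epsilon)$-globally balanced partition, then $S=\Omega(pV_r(d))$.

By (1), we may replace $M$ with $\min\{n,1/\epsilon\}$ in Theorems 7 and 15. This gives the formula of Section 1.2.

**Corollary 16.** For $p\ge p_0$, in the same model, the following hold.

(a) For fixed $\epsilon\in(0,1]$ and $n\ge\log p$, balanced partitioning in $r$ rounds costs $\Theta(p\log^{(r)}p)$ samples. In particular, $\log^*p$ rounds suffice with $O(p)$ samples in total. With $O(p)$ samples per round, $\log^*p-O(1)$ rounds are necessary.

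(b) With at most $kp$ samples per round, for an integer $k\ge2$, the optimal number of rounds for balanced partitioning is

$$\Theta\Big(1+\max\{0,\log^*q_n-\log^*k\}+\frac{\log M}{\log k}\Big).$$

(c) Exact splitting ($\epsilon=0$) in $r$ rounds costs $\Theta(p+pr(n^{1/r}-1))$ samples.

(d) For fixed $r$, $0<\epsilon\le(\log p)^{-r}$ and $n\ge(\log p)/\epsilon$, balanced partitioning costs $\Theta(p\,\epsilon^{-1/r})$ samples. Globally balanced partitioning costs $\Theta(p((\log p)/\epsilon)^{1/r})$ samples.

*Proof.* With $kp$ samples per round, Lemma 11 gives

$$r\ge\log^*q_n-\log^*(1280k).$$

This and the two theorems prove (a).

For the lower bound in (b), we also apply Lemma 13 with $K=rk$, which gives $M^{1/r}=O(k)$. For the upper bound, let $r$ be the ceiling of the expression inside $\Theta$. Then $\log^{(r)}q_n\le k$ and $\phi_r(M)\le rk$, so Theorem 7 uses $O(rkp)$ samples. Dividing each round into batches of at most $kp$ samples leaves $O(r)$ rounds.

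In (c) we have $M=n$. The term $\log^{(r)}q_n$ is at most $n$ for $r=1$, and at most $\max\{1,\log n\}$ for $r\ge2$. In both cases it is $O(1+\phi_r(n))$.

In (d) we have $q_d=p$, $M=\Theta(1/\epsilon)$ and $M\ge(\log p)^{r-1}$. The first claim follows from $\epsilon^{-1/r}\ge\log p$. For the second, the choice $j=r$ in (2) has value $\Theta((M\log p)^{1/r})$. Every choice with $j<r$ has value at least $M^{1/(r-1)}\ge(M\log p)^{1/r}$. ∎

## 4 Discussion and related work

**Smaller samples per round.** The algorithm of [9] takes $O(p/\log^*p)$ samples in each of $O(\log^*p)$ rounds. This guarantee follows from Corollary 16(a) by dividing the rounds into batches of that size.

**Expected sample size.** Theorem 15 also bounds the worst-case expected sample size of algorithms that succeed with probability at least $1/2$. Stopping such an algorithm at four times this expectation leaves success probability at least $1/4$.

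**Other cost measures.** We count the distinct keys that are communicated before the final data exchange. Goodrich's BSP sorting algorithm [4] moves a large part of the input in every round, and is optimal for a different measure. Dong, Wang and Yi [2] determine the total traffic of sorting when the communication pattern must be independent of the input. Our lower bounds do not cover algorithms that form probes by arithmetic on key values.

**Constants.** We have not optimized the constants, and the one in Lemma 13 is very large. We have not implemented the algorithm.

## 5 Conclusion

We have determined, up to absolute constant factors, how many samples a randomized comparison-based histogram algorithm needs to partition its input. The bounds hold for all sufficiently large $p$, every local input size, every number of rounds, and every $\epsilon\in[0,1]$. For balanced partitions, the cost is the sum of two terms. An iterated logarithm pays for avoiding long unsampled intervals, and an $r$th root pays for locating most splitters accurately. Global balance requires every splitter to be accurate, and its cost is given by (2).

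## References

[1] M. Axtmann, T. Bingmann, P. Sanders and C. Schulz. Practical massively parallel sorting. *SPAA*, 2015. arXiv:1410.6754.

[2] Q. Dong, Y. Wang and K. Yi. Communication-oblivious permutation and sorting. arXiv:2610.39922, 2026.

[3] W. D. Frazer and A. C. McKellar. Samplesort: a sampling approach to minimal storage tree sorting. *Journal of the ACM* 17(3), 1970.

[4] M. T. Goodrich. Communication-efficient parallel sorting. *SIAM Journal on Computing* 29(2), 1999.

[5] V. Harsh, L. Kale and E. Solomonik. Histogram sort with sampling. *SPAA*, 2019. arXiv:1803.01237.

[6] F. Kuhn, T. Locher and R. Wattenhofer. Tight bounds for distributed selection. *SPAA*, 2007.

[7] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

[8] L. G. Valiant. A bridging model for parallel computation. *Communications of the ACM* 33(8), 1990.

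[9] W. Yang, V. Harsh and E. Solomonik. Optimal round and sample-size complexity for partitioning in parallel sorting. *SPAA*, 2023. arXiv:2204.04599.

[10] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.
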